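\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{exmp}{Example}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\MSC}{\mathcal{M}_{\text{SC}}}
\newcommand{\Gent}{\overline{\Gamma^*}}
\newcommand{\Sh}{\text{Sh}}

\begin{document}
\title{Shared-Cache Coded Caching with Uncoded Prefetching and Repeated Demands Is as Hard as the Entropy Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For coded caching with shared caches and uncoded prefetching, the optimal rate is known when the demands are distinct, and so is an optimal linear error correcting delivery scheme. We show that repeated demands make the problem as hard as testing membership in the closed entropy region. Take $\Lambda$ caches and the standard prefetching, in which each subfile is stored $t\ge1$ times. For every nonzero integer polymatroid $h$ on $v$ elements with $\Lambda\ge t+2^{v+1}-1$, we construct a demand, with many users per cache, whose generalized independence bound is tight if and only if $h$ is almost entropic. Hence it is undecidable whether this bound is tight for a given demand. Suppose further that $\Lambda-t$ exceeds an absolute constant and that the users per cache and the files are numerous enough. Then, at this memory, the minimum average rate over all uncoded prefetching schemes cannot be approached by linear delivery over any finite field, and it exceeds the bound given by Shannon inequalities. Finally, over every finite field there is a demand for which concatenation is not an optimal linear error correcting delivery scheme once the number of errors is large. The gaps proved are strictly positive but may be very small.
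\end{abstract}

\section{INTRODUCTION}
Coded caching \cite{MaN} uses content stored near the users to make one broadcast useful to several of them. With one user per cache, the problem is solved under uncoded prefetching \cite{WTP,YMA}. In particular, Yu, Maddah-Ali and Avestimehr \cite{YMA} found the minimum average rate, for which repeated demands must be served optimally. Their converse counts an acyclic set of subfiles, and their delivery is linear over $\mathbb{F}_2$.

Parrinello, \"Unsal and Elia \cite{PUE} let several users share a cache and found the optimal rate for distinct demands. We call their prefetching Shared Cache (SC) prefetching. Karat, Dey, Thomas and Rajan \cite{KDTR} showed that for distinct demands the generalized independence number $\alpha$ of the induced index coding problem equals its min-rank $\kappa$. Concatenating the delivery with a classical code is then an optimal linear way to correct errors. For non-distinct demands they gave an improved delivery, but left open both the optimal rate and the optimality of concatenation.

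The same delivery problem arises when a user requests several files. Order-optimal schemes appear in \cite{JTLC}, and schemes that exploit repeated requests in \cite{WU,PR}. Wan, Tuninetti, Ji and Caire \cite{WTJC} met the acyclic bound for several families of overlapping requests, and closed the cases left by \cite{WU} with at most four caches, two requests each and $t=1$. These results suggest that the theorem of \cite{YMA} might extend to shared caches, given a good enough linear scheme. We show that it does not.

General network and index coding problems are known to encode polymatroids \cite{CG,ESG,BKL} and to need nonlinear codes \cite{DFZ,ESG}. Those reductions design the network or the side information. Here the side information is fixed and fully symmetric, every cache holds part of every file, and only the requests can be chosen. In coded caching with coded prefetching, Tian \cite{Tian} found a point of an outer bound that linear codes cannot reach, without showing that other codes reach it.

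The contributions of this paper are the following.
\begin{itemize}
\item For every $t\geq1$, and with enough caches and users, each nonzero integer polymatroid $h$ is encoded in a demand for SC prefetching. The bound $\alpha$ is tight exactly when $h$ is almost entropic, and tightness is therefore undecidable (Section \ref{sec:main}).
\item For sufficiently large systems with uniformly random demands, linear delivery does not achieve the average rate-memory tradeoff under uncoded prefetching, and Shannon inequalities do not determine it. Explicit parameter ranges are given in Theorem \ref{thm:avg} (Section \ref{sec:avg}).
\item Over every finite field, for $\Lambda\ge t+255$ and a suitable demand, concatenation is strictly suboptimal among linear error correcting delivery schemes for all large numbers of errors (Section \ref{sec:ecc}).
\end{itemize}

We write $[n]=\{1,\ldots,n\}$, and $\mathbb{F}_q$ for the field with $q$ elements. The least length of a linear code over $\mathbb{F}_q$ with dimension $k$ and minimum distance $d$ is $N_q[k,d]$.

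\section{Preliminaries and Background}
This section recalls the caching model, the index coding parameters, and the facts about polymatroids that we need.

\subsection{Shared Cache Scheme}
A server has $N$ files of equal size. There are $\Lambda$ caches, each of the size of $M$ files, and each user has access to one cache. For $M=tN/\Lambda$ with an integer $1\le t\le\Lambda-1$, the prefetching $\MSC$ splits file $n$ into equal subfiles $(n,T)$, where $T\subseteq[\Lambda]$ and $|T|=t$. Cache $\lambda$ stores the subfiles with $\lambda\in T$.

A demand $\dd$ assigns one file to each user. We say that cache $\lambda$ \emph{requests} the files demanded by its users. Only these sets of files matter for delivery. Any nonempty sets can occur if the caches have enough users.

Files that nobody requests may be fixed to zero, so we discard them. Let $\Omega$ be the set of remaining subfiles. Let $Z_\lambda\subseteq\Omega$ consist of those stored at $\lambda$, and let $\bar Z_\lambda$ consist of those stored or requested at $\lambda$.

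\subsection{Index Coding Problem}
The delivery phase is an index coding problem $\mathcal{I}(\MSC,\dd)$. For every $\lambda$, the broadcast and $Z_\lambda$ must determine $\bar Z_\lambda$. Let $\beta(\dd)$ be the infimum of the ratio of broadcast length to subfile length, over all subfile lengths and all zero-error codes. Let $\beta_q(\dd)$ be the same infimum over $\mathbb{F}_q$-linear codes. The corresponding rates are obtained by dividing by $\binom{\Lambda}{t}$. The min-rank $\kappa_q(\dd)$ is the least length of a linear code when each subfile is one symbol of $\mathbb{F}_q$.

A set $H\subseteq\Omega$ is a \emph{generalized independent set} if, for every nonempty $H'\subseteq H$, some cache requests an element of $H'$ and stores none. The largest size of such a set is $\alpha(\dd)$.

Let $\mathcal{N}_q[\dd,\delta]$ be the least length of a scalar linear code that allows decoding despite $\delta$ symbol errors. Dau, Skachek and Chee \cite{DSC} proved that
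\begin{equation}\label{eq:bds}
N_q[\alpha,2\delta+1]\le\mathcal{N}_q[\dd,\delta]\le N_q[\kappa_q,2\delta+1].
\end{equation}
The upper bound is the length of the concatenation scheme.

\subsection{Polymatroids}
A polymatroid is a monotone submodular set function $g$ with $g(\emptyset)=0$. Put $g(A|B)=g(A\cup B)-g(B)$ and $\cl(A)=\{s:g(s|A)=0\}$. When $g(s)\le1$ for all $s$, call $A$ \emph{free} if $g(A)=|A|$. Subsets of free sets are free.

Call $A,B$ a \emph{modular pair} if $g(A)+g(B)=g(A\cup B)+g(A\cap B)$. Submodularity applied to $A\cup\{s\}$ and $B\cup\{s\}$ shows that a modular pair satisfies
\begin{equation}\label{eq:mod}
\cl(A)\cap\cl(B)=\cl(A\cap B).
\end{equation}

We use three kinds of closed convex cones. The cone $\Gamma$ contains all polymatroids. The cone $\Gamma^q$ is the closure of the positive multiples of rank functions of families of subspaces over $\mathbb{F}_q$. The cone $\Gamma^q$ is contained in $\Gent$, the closure of the set of entropy functions, whose members are called \emph{almost entropic}. Each kind is preserved by direct sums and by the following two operations.

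1) \emph{Minors}: given subsets $Y_i$ and $J$ of the ground set, pass from $g$ to $A\mapsto g(\bigcup_{i\in A}Y_i\,|\,J)$.

2) \emph{Convolution}: given integers $w_s\ge0$, pass from $g$ to
$$A\mapsto\min_{A'\subseteq A}\Big(g(A')+\sum_{s\in A\setminus A'}w_s\Big).$$

For $\Gent$ these are \cite[Lemma 1]{MC} and \cite[Theorem 2]{Mat}. For $\Gamma$ and $\Gamma^q$ they are classical \cite{Lov}. In the linear case, convolution replaces each subspace by a generic subspace of it over an extension field.

We also use three known results.
\begin{itemize}
\item[(F1)] Some integer polymatroid on four elements, of total rank 4, is not almost entropic \cite{ZY}.
\item[(F2)] The Fano matroid is linear in characteristic 2, but violates a linear inequality that holds for subspaces over all fields of odd characteristic. The non-Fano matroid has the same properties with the two cases exchanged \cite[Section 6]{BKL}. Both have 7 elements and rank 3.
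\item[(F3)] No algorithm decides whether a given integer polymatroid is almost entropic \cite{Yas}.
\end{itemize}

\section{Optimal Rate and Generalized Independence Number for $\mathcal{I}(\MSC,\dd)$}
In this section $\beta$, $\beta_q$ and $\alpha$ are put in a common form. Call a polymatroid $g$ on $\Omega$ \emph{feasible} if $g(s)\le1$ for all $s$ and $\bar Z_\lambda\subseteq\cl(Z_\lambda)$ for all $\lambda$. For each of the cones $\mathcal{C}$ above, define
\begin{equation}\label{eq:betaC}
\beta_{\mathcal C}(\dd)=|\Omega|-\max\{g(\Omega):g\in\mathcal C\text{ is feasible}\}.
\end{equation}
The maximum exists by compactness.

We write $\beta_\Sh$ for $\beta_\Gamma$. It is the best bound that Shannon inequalities on the subfiles and the broadcast $Y$ can give. Indeed, a point $H$ of that linear program gives the feasible polymatroid $H(\cdot|Y)$. Conversely, a feasible $g$ gives the point $H(A)=|A|$, $H(A,Y)=|\Omega|-g(\Omega)+g(A)$.

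The first lemma is a form of the known duality between index codes and storage codes \cite{Maz,SD}.

\begin{lem}\label{lem:dual}
For every demand, $\beta=\beta_{\Gent}$ and $\beta_q=\beta_{\Gamma^q}$.
\end{lem}
\begin{IEEEproof}
Take a code with broadcast $Y$ and independent uniform subfiles $X_s$, and measure entropy in subfile lengths. Then $g(A)=H(X_A|Y)$ is feasible and $g(\Omega)=|\Omega|-H(Y)$. It lies in $\Gent$, and in $\Gamma^q$ if the code is linear. This proves both lower bounds.

Now let $g\in\Gent$ be feasible. Choose random variables indexed by $\Omega$, with rational probabilities, whose joint entropies in bits are within $\epsilon$ of $g$. Let $\mathcal K$ be their joint type class of a large length $m$. It has three properties:
\begin{itemize}
\item $|\mathcal K|\ge2^{m(g(\Omega)-2\epsilon)}$;
\item each coordinate takes at most $2^{m(1+\epsilon)}$ values;
\item fixing the coordinates in $Z_\lambda$ leaves at most $2^{2m\epsilon}$ possibilities for those in $\bar Z_\lambda$.
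\end{itemize}
Regard $\mathcal K$ as a subset of $(\mathbb{F}_2^F)^\Omega$, where $F=\lceil m(1+\epsilon)\rceil$. A random choice shows that $\lceil F|\Omega|2^{F|\Omega|}/|\mathcal K|\rceil$ translates of $\mathcal K$ cover this space.

The server names a translate $c+\mathcal K$ containing the vector $x$ of subfiles. For each $\lambda$ it also sends $\lceil2m\epsilon\rceil$ bits that identify $x-c$ on $\bar Z_\lambda$ from its values on $Z_\lambda$. All users can decode. The length divided by $F$ tends to $|\Omega|-g(\Omega)$ as $m\to\infty$ and $\epsilon\to0$.

For $g\in\Gamma^q$, take linear maps on a common space whose joint ranks are within $m\epsilon$ of $mg$, and let $\mathcal K$ be their joint image. The same scheme, with the cosets of $\mathcal K$ as translates, is linear.
\end{IEEEproof}

By Fano's inequality and compactness, the lower bounds also hold for codes with vanishing error probability.

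Let $\pi=(\lambda_1,\ldots,\lambda_\Lambda)$ be an ordering of the caches. Let $S_\pi$ be the set of subfiles $s$ for which the first cache $\lambda$ with $s\in\bar Z_\lambda$ stores $s$. If $n_i$ files are requested by none of $\lambda_1,\ldots,\lambda_{i-1}$, then
\begin{equation}\label{eq:Spi}
|S_\pi|=\sum_in_i\sigma_i,\qquad\sigma_i=\binom{\Lambda-i}{t-1}.
\end{equation}
The next lemma restates the usual acyclic bound \cite{WTP,YMA,WTJC}.

\begin{lem}\label{lem:alpha}
We have $\alpha(\dd)=|\Omega|-\min_\pi|S_\pi|$. Every feasible $g$ satisfies $g(\Omega)=g(S_\pi)$ for all $\pi$. Hence
$$\alpha\le\beta_\Sh\le\beta\le\beta_q\le\kappa_q.$$
\end{lem}
\begin{IEEEproof}
Given a nonempty subset of $\Omega\setminus S_\pi$, take the first cache $\lambda$ for which $\bar Z_\lambda$ meets it. This cache requests one of its elements and stores none. So $\Omega\setminus S_\pi$ is a generalized independent set.

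Conversely, let $H$ be such a set. Choose $\lambda_1$ that requests an element of $H$ and stores none, delete $\bar Z_{\lambda_1}$ from $H$, and repeat until nothing is left. Any ordering that begins with the chosen caches has $S_\pi\cap H=\emptyset$.

Finally, each element of $Z_{\lambda_i}$ lies in $S_\pi$ or in an earlier $\bar Z_{\lambda_j}$. By induction, $\bar Z_{\lambda_i}\subseteq\cl(S_\pi)$ for all $i$.
\end{IEEEproof}

Lemma \ref{lem:alpha} corrects \cite[Theorem 4]{KDTR}, which counts a file again at each cache that requests it. In the motivating example of that paper, that theorem gives $\alpha\ge10$, although nine transmissions suffice.

\section{Optimal Delivery for Non-distinct Demands}\label{sec:main}
If $\alpha$ is tight, then every smallest set $S_\pi$ is free in an optimal $g$. Together with \eqref{eq:mod}, this forces many dependencies among the subfiles. We first show the effect in a small system, and then use it to force an arbitrary polymatroid.

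\subsection{Motivating Example}
Let $N=5$, $\Lambda=10$ and $t=1$, with two users per cache. Let each pair of files be requested by one cache. Then $|\Omega|=50$ and $\min_\pi|S_\pi|=5+3+1$, so $\alpha=41$. No demand in this system has a larger $\alpha$.

Suppose that a feasible $g$ has $g(\Omega)=9$. Name the files $a,b,c,d,e$ in any order, and let each letter stand for the set of subfiles of that file. The caches requesting $\{a,b\}$, $\{b,c\}$ and $\{d,e\}$ give
$$g(ab)\le5,\qquad g(abc)\le g(a)+4,\qquad 9\le g(abc)+2.$$
Also $g(a)+g(abc)\le g(ab)+g(ac)\le10$. These force $g(a)=3$, $g(ab)=g(ac)=5$ and $g(abc)=7$. Thus $ab$ and $ac$ form a modular pair.

The five subfiles stored at the cache $\{a,b\}$ are therefore free and lie in $\cl(ab)$. The one from file $c$ also lies in $\cl(ac)$, and so in $\cl(a)$ by \eqref{eq:mod}. The same holds for those from $d$, $e$ and $a$. This gives $g(a)\ge4$, a contradiction.

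Hence $\beta>41$. Even with two users per cache, the peak rate of SC prefetching can exceed the acyclic bound.

\subsection{General Construction}
\begin{thm}\label{thm:main}
Let $h$ be a nonzero integer polymatroid on a set $V$ of $v$ elements. Let $t\ge1$ and $\Lambda\ge t+2^{v+1}-1$. One can compute a demand $\dd_h$ for $\Lambda$ caches, involving at most $4^{v+1}h(V)\Lambda$ files, such that $\alpha(\dd_h)=\beta_\Sh(\dd_h)$ and the following hold.
\begin{enumerate}
\item $\beta(\dd_h)=\alpha(\dd_h)$ if and only if $h\in\Gent$.
\item $\beta_q(\dd_h)=\alpha(\dd_h)$ if and only if $h\in\Gamma^q$.
\item If $\inf_q\beta_q(\dd_h)=\alpha(\dd_h)$, then $h$ lies in the closure of $\bigcup_q\Gamma^q$.
\end{enumerate}
\end{thm}

We describe $\dd_h$ here and prove the theorem in the next two subsections. Put
$$\theta=\sigma_3/\sigma_2=(\Lambda-t-1)/(\Lambda-2).$$
Replace $h$ by $(\Lambda-2)h$, so that $\theta h$ is integer valued. This does not affect membership in a cone. Let $\rho=h(V)$ after this scaling.

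\emph{Caches.} For each $A\subseteq V$ there is a \emph{test cache} $a_A$. Every other cache carries a label $B\subseteq V$. Each nonempty $B$ is the label of exactly one cache $b_B$. The remaining caches, at least $t$ in number, have label $\emptyset$ and are called \emph{blank}.

\emph{Core files.} For each $A\subseteq V$ there is a group $E_A$ of $\rho$ core files. Fix an order of $V$ in which the elements of $A$ come first. For each $i\in A$, mark $h(i\,|\,\text{earlier elements})$ files of $E_A$ with $i$. In total $h(A)$ files of $E_A$ get one mark each, and the other $\rho-h(A)$ are unmarked.

The test cache $a_A$ requests all core files outside $E_A$. A cache with label $B$ requests the core files whose mark lies in $B$.

\emph{Filler files.} Let $m_\lambda$ be the number of core files that $\lambda$ does not request. Put $e_\lambda=0$ for a test cache, and $e_\lambda=\rho-h(B)$ for a cache with label $B$. Define
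\begin{equation}\label{eq:fill}
k=(2^v+\theta)\rho,\qquad c_\lambda=k-m_\lambda-\theta e_\lambda.
\end{equation}
The $c_\lambda$ are nonnegative integers. They are positive for test caches and zero for blank caches. For each $\lambda$, add $c_\lambda$ filler files that are requested by every cache except $\lambda$.

Every cache now requests some file, and every file is requested. The number of files is
$$N_h\le2^v\rho+(2^{v+1}-1)k\le4^{v+1}\rho.$$
Put $s^*=N_h\sigma_1+k\sigma_2$. Call an ordering \emph{tight} if $|S_\pi|=s^*$. Any two test caches together request all files. So by \eqref{eq:Spi} and \eqref{eq:fill}, an ordering is tight if it begins in one of the following ways, where $A'\ne A$:
\begin{equation}\label{eq:tight}
(a_A,a_{A'}),\qquad(b_A,a_A,a_{A'}),\qquad(\text{blank},a_A,a_{A'}).
\end{equation}
Indeed, if $\lambda$ is the first cache, then in each case $n_2=m_\lambda+c_\lambda$, $n_3=e_\lambda$ and $n_4=0$. Lemma \ref{lem:alpha} now gives
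\begin{equation}\label{eq:lower}
\alpha(\dd_h)\ge|\Omega|-s^*.
\end{equation}

\begin{exmp}
Let $V=\{1,2\}$, let $h$ equal 1 on nonempty sets, and take $t=1$, $\Lambda=8$. Here $\theta=1$, so we omit the scaling. The four groups have one file each. The files of $E_{\{1\}}$ and $E_V$ have mark 1, the file of $E_{\{2\}}$ has mark 2, and the file of $E_\emptyset$ is unmarked. We get $k=5$. Each test cache has $c_\lambda=4$, and $b_{\{1\}}$, $b_{\{2\}}$, $b_V$ have $c_\lambda=3,2,4$. Thus $N_h=29$ and $s^*=34$.
\end{exmp}

\subsection{Recovering the Polymatroid}
\begin{lem}\label{lem:conv}
There are sets $J\subseteq\Omega$ and $Y_i\subseteq\Omega$, $i\in V$, such that every feasible $g$ with $g(\Omega)=s^*$ satisfies
$$g\Big(\bigcup_{i\in B}Y_i\,\Big|\,J\Big)=h(B)\quad\text{for all }B\subseteq V.$$
\end{lem}
\begin{IEEEproof}
By Lemma \ref{lem:alpha}, $S_\pi$ is free for every tight $\pi$. Fix a nonempty $B$ and put $\mu=a_B$. Since $\mu$ begins a tight ordering, $Z_\mu$ is free.

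Call $\lambda$ a \emph{partner} of $\mu$ if it is another test cache, a blank cache, or $b_B$. By \eqref{eq:tight}, some tight ordering begins with $(\lambda,\mu)$. So $Z_\lambda\cup(Z_\mu\setminus\bar Z_\lambda)$ is free. As $\bar Z_\lambda\subseteq\cl(Z_\lambda)$, we get
$$g(\bar Z_\lambda\cup Z_\mu)=g(\bar Z_\lambda)+|Z_\mu\setminus\bar Z_\lambda|.$$
Thus $\bar Z_\lambda$ and $Z_\mu$ form a modular pair, and \eqref{eq:mod} gives $\bar Z_\lambda\cap\bar Z_\mu\subseteq\cl(\bar Z_\lambda\cap Z_\mu)$. Any two subsets of the free set $Z_\mu$ also form a modular pair. Applying \eqref{eq:mod} again, we obtain for every set $\mathcal P$ of partners
\begin{equation}\label{eq:key}
\bar Z_\mu\cap\bigcap_{\lambda\in\mathcal P}\bar Z_\lambda\ \subseteq\ \cl\Big(Z_\mu\cap\bigcap_{\lambda\in\mathcal P}\bar Z_\lambda\Big).
\end{equation}

Independently of $B$, fix a set $U_0$ of $t-1$ blank caches and one more blank cache $\nu$. Let $Q$ be the intersection of the sets $\bar Z_\lambda$ over all test caches and all caches in $U_0$. Put $J=Q\cap\bar Z_\nu$.

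A file $n\in E_A$ is requested neither by $a_A$ nor by a blank cache. So its only subfile in $Q$ is
$$s_n=(n,U_0\cup\{a_A\}),$$
and $s_n\notin J$. The cache $\nu$ requests all filler files, because $c_\nu=0$. Hence $Q\setminus J$ consists exactly of the subfiles $s_n$.

Let $Y_i$ be the set of the $s_n$ for which $n$ has mark $i$, and put $Y=\bigcup_{i\in B}Y_i$. Then $Y=(Q\setminus J)\cap\bar Z_{b_B}$. The set $Y\cap Z_\mu$ consists of the $s_n$ with $n$ a marked file of $E_B$, so it has $h(B)$ elements.

Apply \eqref{eq:key} twice. Each time let $\mathcal P$ contain $U_0$ and the other test caches, and add first $\nu$ and then $b_B$. This gives
$$J\subseteq\cl(Z_\mu\cap J),\qquad Y\subseteq\cl\big(Z_\mu\cap(J\cup Y)\big).$$
Since $Z_\mu$ is free, $g(J)=|Z_\mu\cap J|$ and $g(J\cup Y)=|Z_\mu\cap J|+h(B)$. The claim follows.
\end{IEEEproof}

\subsection{Achieving the Bound}
\begin{lem}\label{lem:ach}
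Let $\mathcal C$ be $\Gamma$, $\Gent$ or $\Gamma^q$. If $h\in\mathcal C$, then some feasible $g\in\mathcal C$ has $g(\Omega)=s^*$.
\end{lem}
\begin{IEEEproof}
We build a polymatroid of rank $s^*$ and decide which of its elements each cache will know. Each subfile then becomes a generic combination of the elements known to all caches that store or request it.

\emph{Step 1: the elements.} For each file $n$ choose a cache $j_n$ that requests it. For $n\in E_A$ choose $j_n=a_{V\setminus A}$. Let $f\in\mathcal C$, with ground set $P$, be the direct sum of:
\begin{itemize}
\item an element $p_{n,U}$ of rank 1, for each file $n$ and each $(t-1)$-set $U\subseteq[\Lambda]\setminus\{j_n\}$;
\item a copy $(y_{i,U})_{i\in V}$ of $h$, for each $(t-1)$-set $U\subseteq[\Lambda]\setminus\{a_\emptyset,a_V\}$;
\item an element $z$, whose rank is fixed in Step 2.
\end{itemize}
Cache $\lambda$ \emph{knows} $p_{n,U}$ if it requests $n$ or lies in $U$. It knows $y_{i,U}$ if it is a test cache, lies in $U$, or has $i$ in its label. Every cache knows $z$.

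Let $P_\lambda$ be the set of elements known to $\lambda$. Each file not requested by $\lambda$ has $\sigma_2$ elements $p_{n,U}$ unknown to $\lambda$. A cache that is not a test cache lies outside $U$ for $\sigma_3$ copies of $h$. Therefore, for every $\lambda$,
\begin{equation}\label{eq:ign}
f(P)-f(P_\lambda)=(m_\lambda+c_\lambda)\sigma_2+e_\lambda\sigma_3=k\sigma_2.
\end{equation}
For $s\in\Omega$, let $P_s$ be the intersection of the sets $P_\lambda$ over all $\lambda$ with $s\in\bar Z_\lambda$.

\emph{Step 2: an allocation.} Fix $\lambda$. We order $P_\lambda$ and allot to each $x\in P_\lambda$ exactly $f(x\,|\,\text{earlier elements})$ subfiles $s\in Z_\lambda$. Each of them will satisfy $x\in P_s$, and no subfile will be used twice.

Consider first the elements $p_{n,U}$. If $\lambda$ requests $n$, let $\tau$ exchange $\lambda$ and $j_n$, and allot $(n,\tau(U)\cup\{\lambda\})$ to $p_{n,U}$. If $\lambda$ does not request $n$, it knows $p_{n,U}$ only when $\lambda\in U$, and we allot $(n,U\cup\{j_n\})$. In both cases, each cache that stores the allotted subfile requests $n$ or lies in $U$. In the second case, the subfiles $(n,T)$ with $\lambda\in T$ and $j_n\notin T$ remain unused. We use them for the copies of $h$.

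Suppose that $\lambda=a_A$. Choose a permutation $\tau$ of the caches that moves only test caches and maps $\{a_\emptyset,a_V\}$ onto $\{a_A,a_{V\setminus A}\}$. For copy $U$, use the $\rho$ subfiles
$$(n,\tau(U)\cup\{a_A\}),\qquad n\in E_A.$$
Order the copy as in the definition of $E_A$. For $i\in A$, give $y_{i,U}$ the subfiles whose files have mark $i$. The other elements need $\rho-h(A)$ subfiles in total, and share the unmarked ones. A cache that stores one of these subfiles is a test cache or lies in $U$. A cache that requests it is a test cache or has its mark in its label. So all these caches know the element concerned.

Suppose that $\lambda$ has label $B$. We use the $\rho$ files $n\in E_\emptyset$, which only test caches request and for which $j_n=a_V$.
\begin{itemize}
\item If $\lambda\notin U$, the elements $y_{i,U}$ with $i\in B$ need $h(B)\le\rho$ subfiles. Take these from the $(n,U\cup\{\lambda\})$.
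\item If $\lambda\in U$, the whole copy needs $\rho$ subfiles. Use the $(n,U\cup\{a_\emptyset\})$.
\end{itemize}
These subfiles are distinct and were unused. Again, every cache that stores or requests one of them knows the element concerned.

So far $f(P_\lambda\setminus\{z\})$ of the $N_h\sigma_1$ subfiles in $Z_\lambda$ are used. By \eqref{eq:ign}, this number does not depend on $\lambda$. Let $f(z)$ be the number of unused subfiles, and allot them to $z$. Then $f(P_\lambda)=N_h\sigma_1$ and $f(P)=s^*$.

\emph{Step 3: generic combinations.} Extend $f$ to $P\cup\Omega$ by letting $s$ stand for the set $P_s$. Convolve with weights 1 on $\Omega$ and $f(P)$ on $P$. The result $g$ lies in $\mathcal C$. Writing $P_{S'}=\bigcup_{s\in S'}P_s$, we have for $S\subseteq\Omega$ and $R\subseteq P$
$$g(S\cup R)=\min_{S'\subseteq S}\big(f(P_{S'}\cup R)+|S\setminus S'|\big).$$
In particular, $g(s)\le1$ for $s\in\Omega$.

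Let $S'\subseteq Z_\lambda$. If $x\in P_\lambda$ is not in $P_{S'}$, then all subfiles allotted to $x$ lie outside $S'$. The chain rule along the order of $P_\lambda$ gives
$$f(P_\lambda)\le f(P_{S'})+|Z_\lambda\setminus S'|.$$
Hence $g(Z_\lambda)\ge f(P_\lambda)$. On the other hand, $P_s\subseteq P_\lambda$ for every $s\in\bar Z_\lambda$, so $g(\bar Z_\lambda\cup P_\lambda)\le f(P_\lambda)$. Therefore $\bar Z_\lambda\cup P_\lambda\subseteq\cl(Z_\lambda)$.

The restriction of $g$ to $\Omega$ is thus feasible. Every element of $P$ is known to some cache, so $P\subseteq\cl(\Omega)$ and $g(\Omega)=f(P)=s^*$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:ach} with $\mathcal C=\Gamma$ gives $\beta_\Sh\le|\Omega|-s^*$. By \eqref{eq:lower} and Lemma \ref{lem:alpha}, $\alpha=\beta_\Sh=|\Omega|-s^*$.

If $h\in\mathcal C$, Lemma \ref{lem:ach} gives $\beta_{\mathcal C}=\alpha$. If $\beta_{\mathcal C}=\alpha$, Lemma \ref{lem:conv} shows that $h$ is a minor of a member of $\mathcal C$, so $h\in\mathcal C$. With Lemma \ref{lem:dual}, this proves 1) and 2).

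For 3), take feasible $g_j\in\Gamma^{q_j}$ with $g_j(\Omega)\to s^*$. A subsequence converges to a feasible $g$ with $g(\Omega)=s^*$. By Lemma \ref{lem:conv}, the corresponding minors of the $g_j$ converge to $h$.
\end{IEEEproof}

\begin{cor}\label{cor:sep}
Consider SC prefetching with $t\ge1$ and sufficiently many files and users per cache.
\begin{enumerate}
\item If $\Lambda\ge t+31$, some demand has $\beta_\Sh<\beta$.
\item If $\Lambda\ge t+255$, some demand has $\beta=\alpha$, and $\beta_q=\alpha$ exactly for even $q$. Another has $\beta=\alpha$, and $\beta_q=\alpha$ exactly for odd $q$.
\item If $\Lambda\ge t+2^{15}$, some demand has $\beta<\inf_q\beta_q$.
\item No algorithm decides, given $\Lambda$ and $\dd$, whether $\beta(\dd)=\alpha(\dd)$. This holds for each fixed $t$, and also for each fixed rational value of $t/\Lambda$ in $(0,1)$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
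Parts 1) and 2) follow from Theorem \ref{thm:main} with (F1) and (F2).

For 3), following the idea of \cite{DFZ}, let $h$ be the direct sum of the Fano and non-Fano matroids. It is almost entropic. A sequence in $\bigcup_q\Gamma^q$ converging to $h$ would have a subsequence in which all $q$ have the same parity. One of the two inequalities in (F2) excludes this.

For 4), an admissible pair $(\Lambda,t)$ and the demand $\dd_h$ can be computed from $h$, and (F3) applies.
\end{IEEEproof}

\section{Average Rate under Uncoded Prefetching}\label{sec:avg}
We now pass from one demand and one prefetching scheme to the tradeoff studied in \cite{YMA}. Each cache serves $L$ users, and the $K=\Lambda L$ users choose their files independently and uniformly. Let $R^*(M)$ be the infimum of the average rate over all file sizes, uncoded prefetching schemes and delivery schemes. Let $R^*_q(M)$ be the same infimum with $\mathbb{F}_q$-linear delivery. Let $R_\Sh(M)$ be the minimum, over uncoded prefetching schemes, of the average of the Shannon bound computed for each demand.

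\begin{thm}\label{thm:avg}
Let $M=tN/\Lambda$ with an integer $1\le t\le\Lambda-1$, and let $N\ge K^2\Lambda^3$. Then $R^*(M)$, $R_q^*(M)$ and $R_\Sh(M)$ are the expectations of $\beta(\dd)$, $\beta_q(\dd)$ and $\beta_\Sh(\dd)$, each divided by $\binom{\Lambda}{t}$. Moreover:
\begin{enumerate}
\item if $\Lambda-t\ge2^{15}$ and $L\ge2^{33}\Lambda$, then $R^*(M)<\inf_qR_q^*(M)$;
\item if $\Lambda-t\ge31$ and $L\ge2^{12}\Lambda$, then $R_\Sh(M)<R^*(M)$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Describe an uncoded prefetching by the fractions $x_{n,T}$ of file $n$ stored at exactly the caches in $T$, for all $T\subseteq[\Lambda]$. Fix a cone $\mathcal C$. Define $r(x,\dd)$ as in \eqref{eq:betaC}, with the constraints $g(s)\le x_s$ and with $|\Omega|$ replaced by the number of requested files. The first paragraph of the proof of Lemma \ref{lem:dual} shows that $r(x,\dd)$ is a lower bound on the rate. The SC prefetching $x^{\text{SC}}$ has $r=\beta_{\mathcal C}/\binom{\Lambda}{t}$. It therefore suffices to show that $x^{\text{SC}}$ minimizes $\mathbb{E}\,r(x,\dd)$.

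Since $\mathcal C$ is convex, this expectation is convex in $x$. It is also invariant under permutations of files and of caches. So we may assume that
$$x_{n,T}=y_{|T|}\Big/\binom{\Lambda}{|T|},\qquad\sum_jy_j=1,\qquad\sum_jjy_j\le t.$$

For any demand, conditioning a feasible $g$ on all subfiles with $|T|\ne t$ gives a feasible polymatroid for the sizes $y_tx^{\text{SC}}$. As $r(x^{\text{SC}},\dd)\le K$, it follows that
\begin{equation}\label{eq:rep}
r(x,\dd)\ge y_t\,r(x^{\text{SC}},\dd)\ge r(x^{\text{SC}},\dd)-K(1-y_t).
\end{equation}

Now suppose that all $K$ demands are distinct, and put $\phi(j)=L(\Lambda-j)/(j+1)$. The argument of Lemma \ref{lem:alpha} gives $r(x,\dd)\ge\sum_jy_j\phi(j)$. The delivery of \cite{PUE}, which is linear over any field, gives $r(x^{\text{SC}},\dd)=\phi(t)$. We have the identity
$$\phi(j)=\phi(t)+\frac{L(\Lambda+1)}{(t+1)^2}\Big(t-j+\frac{(j-t)^2}{j+1}\Big).$$
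Using $\sum_jjy_j\le t$, $j\le\Lambda$ and $t+1\le\Lambda$, we get
\begin{equation}\label{eq:dist}
r(x,\dd)\ge r(x^{\text{SC}},\dd)+L(1-y_t)/\Lambda^2.
\end{equation}

Some demand is repeated with probability $\eta\le K^2/(2N)\le1/(2\Lambda^3)$. Hence $(1-\eta)L/\Lambda^2\ge\eta K$. Averaging \eqref{eq:rep} and \eqref{eq:dist} shows that $x^{\text{SC}}$ is optimal.

For every demand, $\beta_\Sh\le\beta\le\beta_q$. The demands in parts 3) and 1) of Corollary \ref{cor:sep} involve at most $6\cdot4^{15}\Lambda$ and $4^6\Lambda$ files, respectively. Under the stated conditions on $L$ they occur with positive probability. This gives the two strict inequalities.
\end{IEEEproof}

The tradeoff also inherits the algorithmic difficulty of the entropy region, in the following sense.

\begin{cor}
An algorithm that computes $R^*(tN/\Lambda)$ to any given precision from $(N,\Lambda,L,t)$ would yield an algorithm that lists all integer polymatroids that are not almost entropic.
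\end{cor}
\begin{IEEEproof}
Given $h\neq0$, choose parameters for which $\dd_h$ can occur and $N\ge K^2\Lambda^3$. Exhaustive search over codes gives upper bounds converging to $\beta(\dd)$ for each $\dd$. Subtracting the terms with $\dd\ne\dd_h$ from the average gives lower bounds converging to $\beta(\dd_h)$. These eventually exceed $\alpha(\dd_h)$ exactly when $h\notin\Gent$. Run this test for all $h$ in parallel.
\end{IEEEproof}

\section{Error Correcting Delivery for Non-distinct Demands}\label{sec:ecc}
A fixed number of symbol errors can be corrected with $O(\log F)$ extra symbols when the subfiles have $F$ symbols. So the gaps between linear and nonlinear delivery found above persist for every fixed $\delta$ as $F\to\infty$.

We now turn to the scalar linear setting of \cite{KDTR}. For general index coding, \cite{DSC} found by computer search an instance where the upper bound in \eqref{eq:bds} is not tight. We show that this also happens for SC prefetching, over every field. The proof converts a good nonlinear index code into a good \emph{linear} error correcting one, using the Fourier positivity behind Delsarte's bound \cite{Del}.

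\begin{thm}\label{thm:ecc}
Let $q$ be a prime power, $t\ge1$ and $\Lambda\ge t+255$. With sufficiently many files and users per cache, there are a demand $\dd$ and constants $c,C>0$ such that for all $\delta$,
$$\mathcal N_q[\dd,\delta]\le N_q[\kappa_q(\dd),2\delta+1]-c\delta+C.$$
In particular, concatenation is not optimal for $\delta>C/c$.
\end{thm}
\begin{IEEEproof}
By Corollary \ref{cor:sep}, some demand $\dd_0$ has $\beta(\dd_0)<\beta_q(\dd_0)$. So for some $F$ there is a code with subfiles in $\mathbb{F}_q^F$ and fewer than $q^{F\beta_q(\dd_0)}$ possible broadcasts. Obtain $\dd$ by replacing each file with $F$ files requested by the same caches. Scalar codes for $\dd$ are the same as codes for $\dd_0$ with subfile length $F$. Hence $\kappa=\kappa_q(\dd)$ is at least $F\beta_q(\dd_0)$.

Let $n$ be the number of subfiles for $\dd$. Let $\mathcal K\subseteq\mathbb{F}_q^n$ be a largest set of inputs with a common broadcast in the above code. Then
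$$\eta=|\mathcal K|q^{-n}>q^{-\kappa}.$$
Let $\mathcal B$ be the set of $z\in\mathbb{F}_q^n$ that, for some $\lambda$, vanish on $Z_\lambda$ but not on $\bar Z_\lambda$. This set is nonempty and closed under nonzero scalars. Since the code is decodable, no two elements of $\mathcal K$ differ by an element of $\mathcal B$. In particular, $\eta<1$.

Let $\chi$ be a nontrivial additive character of $\mathbb{F}_q$. For $u\in\mathbb{F}_q^n$ put
$$w(u)=\Big|\sum_{x\in\mathcal K}\chi(u\cdot x)\Big|^2.$$
Orthogonality of characters gives $\sum_uw(u)=q^n|\mathcal K|$, and $\sum_uw(u)\chi(u\cdot z)=0$ for $z\in\mathcal B$. Also $w(0)=|\mathcal K|^2$.

Draw $u\ne0$ with probability $p(u)$ proportional to $w(u)$. Then $\mathbb{E}\,\chi(u\cdot z)=-\eta/(1-\eta)$ for every $z\in\mathcal B$. Summing over the scalar multiples of $z$, we find
$$\Pr[u\cdot z\ne0]=\frac{q-1}{q(1-\eta)}=:\omega.$$

Let the server send $u\cdot x$ exactly $\lceil(2\delta+1)p(u)/\omega\rceil$ times, for each $u\neq0$. Every $z\in\mathcal B$ is then encoded with weight at least $2\delta+1$. So this linear code corrects $\delta$ errors \cite[Lemma 3.8]{DSC}, and
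$$\mathcal N_q[\dd,\delta]\le(2\delta+1)\frac{q(1-\eta)}{q-1}+q^n.$$
The Plotkin bound gives
$$N_q[\kappa,2\delta+1]\ge(2\delta+1)\frac{q(1-q^{-\kappa})}{q-1}.$$
The theorem follows with $c=2(\eta-q^{-\kappa})$ and $C=q^n$.
\end{IEEEproof}

\section{Conclusion}
With one user per cache, a linear scheme meets the acyclic bound for every demand. With shared caches and repeated demands, deciding whether that bound can be met includes deciding membership in the closed entropy region. As a result, in sufficiently large systems the average tradeoff under uncoded prefetching needs nonlinear delivery and non-Shannon inequalities, and concatenation can fail to be optimal.

The separations use large parameters, and we do not claim that they are numerically significant. We have not determined the peak rate when there are fewer files than users, and coded prefetching is not covered. It remains open whether nonlinear delivery already helps with two users per cache, and whether concatenation can fail for SC prefetching with a single error.

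\end{document}
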